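\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\vec{x}^*}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\allowdisplaybreaks

\begin{document}

\title{Submodular Maximization in Parallel\\ via Proportional Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many adaptive rounds of queries are needed to maximize a DR-submodular function, such as the multilinear extension of a submodular set function. Ene, Nguyen and Vladu proved that $O(\log^2 n/\eps^3)$ rounds suffice under a matroid constraint, with approximation $1-1/e-\eps$ in the monotone case and $1/e-\eps$ in general. They proved similar theorems for packing constraints.

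We give one short proof of all of these theorems. It reaches the same approximations with $O(\log n/\eps)$ evaluations of the function and its gradient, over every down-closed convex constraint. The algorithm is a single loop of continuous Greedy that moves towards proportionally fair points. The analysis rests on the inequality $\rho \ge 1+\ln\rho$ and on telescoping sums.

The algorithm is deterministic. It runs in polynomial time for a matroid, and in $O(\log n\log m/\eps^2)$ parallel rounds for $m$ packing constraints.
\end{abstract}

\section{Introduction}

A set function is submodular if the marginal value of an element never goes up as the set grows. Coverage and cut functions are the standard examples. The continuous counterpart of this property is \emph{DR-submodularity}: no partial derivative goes up as the point moves up coordinate-wise. Multilinear extensions of submodular set functions have this property, and many algorithms for set functions first maximize the extension and then round. Over a down-closed convex set, continuous Greedy gives a $1-1/e$ approximation for monotone functions~\cite{CCPV11}, and its measured variant gives $1/e$ for non-negative functions~\cite{FNS11}.

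These methods take polynomially many small steps, one after another. Balkanski and Singer~\cite{BS18} proposed to minimize the \emph{adaptivity}, that is, the number of batches of oracle queries when each batch may depend only on the answers to earlier ones. For monotone functions and $m$ packing constraints, Chekuri and Quanrud~\cite{CQ19a} obtained a $1-1/e-\eps$ approximation with poly-logarithmic adaptivity. Ene, Nguyen and Vladu~\cite{ENV19} gave deterministic algorithms with approximation $1-1/e-\eps$ for monotone functions and $1/e-\eps$ for non-monotone functions. Their Theorem~1 treats a matroid constraint in $O(\log^2 n/\eps^3)$ rounds, provided that the gradient is at most $\mathrm{poly}(n/\eps)$ times the optimum. Their Theorems~2 and~3 treat packing constraints, in $O(\log(n/\eps)\log m/\eps^2)$ rounds for monotone functions and $O(\log(n/\eps)\log(1/\eps)\log(m+n)/\eps^2)$ rounds in general.

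Balkanski, Rubinstein and Singer~\cite{BRS19} and Chekuri and Quanrud~\cite{CQ19b} independently found randomized algorithms for set functions under a matroid constraint, with comparable adaptivity. The three matroid algorithms have a common design with three nested loops. An outer loop runs for $1/\eps$ epochs, a middle loop lowers a threshold on the marginal values, and an inner loop exhausts the elements above the threshold. The result is compared to the optimum through the exchange property of matroids. Ene and Nguyen~\cite{EN20} later used epochs and thresholds to reach $O(\log n\log(1/\eps)/\eps^3)$ rounds for non-monotone functions under a cardinality constraint.

\subsection{Our techniques and contributions}

We show that a single loop with a fixed number of iterations is enough. The proof needs no thresholds, exchange argument, softmax potential or guess of the optimum, and it treats monotone and non-monotone functions together.

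As in~\cite{ENV19}, we bound the gain of a step from below using a gradient taken after the step. The difficulty is that the direction $\vec{u}$ must be chosen before this gradient $\vec{g}$ is known. What we do know is that the gradients decrease over time. Once $\vec{g}$ is revealed, we take as the next direction the feasible point $\vec{v}$ that maximizes
\[ \sum_i g_i u_i \ln v_i . \]
This is the proportionally fair point in which each coordinate is weighted by the gain it has just produced. Our main lemma (Lemma~\ref{lem:delay}) says that these directions collect as much as any fixed feasible direction that sits out the first $\lceil\ln n\rceil$ iterations. The lemma counts all iterations equally, whereas the usual analysis of continuous Greedy gives more weight to later ones. Using step size $1/t$, for $t$ between $T$ and $eT$, makes those weights equal, and the approximation guarantee follows by summing over the iterations.

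Several ingredients come from earlier work. The damping of the steps is from measured continuous Greedy~\cite{FNS11}. To handle negative derivatives we use a device of Ene and Nguyen~\cite{EN20}, who keep a second solution below the query point and reset it whenever the query point is better. Steps of order $1/t$ are familiar from the Frank--Wolfe method. Proportional fairness goes back to~\cite{EG59,Kel97}, and using the last gains as the next weights is the idea behind Cover's portfolio iteration~\cite{Cov84} and proportional response dynamics~\cite{WZ07}. Online learning has been used to choose the directions of continuous Greedy in online settings~\cite{CHK18}. The nearest relative of our main lemma that we know is the use of entropy regularization for decremental linear optimization by Chen, Sidford and Tu~\cite{CST23}. To our knowledge, Lemma~\ref{lem:delay} and its application to adaptivity are new.

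\subsection{Our results}

Our main result holds for an arbitrary down-closed convex constraint.

\begin{theorem}
\label{thm:main}
Let $\mP\subseteq[0,1]^n$ be a non-empty, compact, convex and down-closed set, and let $\eps>0$. Given oracles for a DR-submodular function $f:[0,1]^n\to\R_+$ and its gradient, one can find a point $\vec{x}\in\mP$ so that:
\begin{itemize}
\item No randomness is used;
\item $f(\vec{x})\ge(1/e-\eps)\max_{\mP} f$, and $f(\vec{x})\ge(1-1/e-\eps)\max_{\mP} f$ if $f$ is monotone;
\item The oracles are called $O\left(\frac{\log n}{\eps}\right)$ times in total, which also bounds the adaptivity.
\end{itemize}
\end{theorem}

Matroid polytopes and packing polytopes are down-closed and convex. Hence Theorem~\ref{thm:main} contains Theorems~1, 2 and~3 of~\cite{ENV19}, with fewer rounds and without the assumption on the size of the gradient. Its proof occupies Sections~\ref{sec:prelim} and~\ref{sec:main} and relies on no outside result.

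The next two theorems concern the computation between oracle calls. We count arithmetic operations at unit cost.

\begin{theorem}
\label{thm:matroid}
If $\mP$ is a matroid polytope given by a rank oracle, the algorithm of Theorem~\ref{thm:main} can be implemented in polynomial time.
\end{theorem}

As in~\cite{ENV19}, the matroid computations are sequential, and the oracles for $f$ and $\nabla f$ are exact. The algorithms of~\cite{BRS19,CQ19b} also parallelize the matroid queries, which we do not attempt. For packing constraints the whole computation is parallel.

\begin{theorem}
\label{thm:packing}
If $\mP=\{\vec{x}\in[0,1]^n\colon \A\vec{x}\le\vec{1}\}$ with $\A\in\R_+^{m\times n}$, the algorithm of Theorem~\ref{thm:main} can be implemented so that:
\begin{itemize}
\item It takes $O\left(\frac{\log n\log m}{\eps^2}\right)$ parallel rounds;
\item Each round consists of a constant number of oracle calls, matrix-vector products, coordinate-wise operations, sorts and prefix sums.
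\end{itemize}
\end{theorem}

Apart from the oracle calls, a round has depth $O(\log(mn))$. Thus we also recover the parallel bound of~\cite{ENV19} for monotone functions, and we save a $\log(1/\eps)$ factor for non-monotone functions. For linear objectives, a better dependence on $\eps$ was obtained recently~\cite{DK26}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $f:[0,1]^n\to\R_+$ is differentiable, as in~\cite{ENV19}, and \emph{DR-submodular}: $\nabla f(\vec{x})\ge\nabla f(\vec{y})$ whenever $\vec{x}\le\vec{y}$. Inequalities between vectors are coordinate-wise. It follows that $f$ is concave along non-negative directions, and so
\begin{equation}
\label{eq:concave}
\ip{\nabla f(\vec{y})}{\vec{y}-\vec{x}}\;\le\; f(\vec{y})-f(\vec{x})\;\le\;\ip{\nabla f(\vec{x})}{\vec{y}-\vec{x}}
\qquad\text{for all }\vec{x}\le\vec{y}.
\end{equation}
We call $f$ \emph{monotone} if $\vec{x}\le\vec{y}$ implies $f(\vec{x})\le f(\vec{y})$.

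\medskip
{\bf Basic notation.}
The coordinate-wise product and maximum are written $\vec{x}\circ\vec{y}$ and $\vec{x}\vee\vec{y}$. For $S\subseteq[n]$, the vector $\vec{1}_S$ is the indicator of $S$, and $\vec{x}(S)=\sum_{i\in S}x_i$. We assume $\eps<1$, since otherwise any feasible point will do. In asymptotic bounds we take $m,n\ge2$.

The following standard bound is a variant of lemmas in~\cite{FNS11,CJV15}.

\begin{lemma}
\label{lem:join}
For all $\vec{y},\vec{z}\in[0,1]^n$, we have $f(\vec{y}+(\vec{1}-\vec{y})\circ\vec{z})\ge(1-\|\vec{y}\|_\infty)f(\vec{z})$.
\end{lemma}
\begin{proof}
Let $\theta=\|\vec{y}\|_\infty$, which we may assume is positive. The function $\phi(s)=f(\vec{z}+s(\vec{1}-\vec{z})\circ\vec{y}/\theta)$ is defined, concave and non-negative on $[0,1]$. Hence $\phi(\theta)\ge(1-\theta)\phi(0)$, which is the claim.
\end{proof}

{\bf The constraint.}
The set $\mP$ is as in Theorem~\ref{thm:main}, where \emph{down-closed} means that $\vec{0}\le\vec{x}\le\vec{y}\in\mP$ implies $\vec{x}\in\mP$. We fix a maximizer $\OPT$ of $f$ over $\mP$. Let $b_i=\max_{\vec{z}\in\mP}z_i$. We discard the coordinates with $b_i=0$. Then $\vec{b}/n$ is strictly positive, and it lies in $\mP$ because it is the average of the points $b_i\vec{1}_{\{i\}}\in\mP$.

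\medskip
{\bf Fair points.}
Let $\vec{w}\in\R^n_+$ be a vector of weights with support $W$. We say that $\vec{v}\in\mP$ is \emph{fair for $\vec{w}$} if $\vec{v}$ is positive on $W$ and
\begin{equation}
\label{eq:fair}
\sum_{i\in W}w_i\,\frac{z_i}{v_i}\;\le\; e^{\eps}\sum_{i\in W}w_i\qquad\text{for all }\vec{z}\in\mP.
\end{equation}
Fair points exist, even without the factor $e^\eps$. Indeed, let $\vec{v}$ maximize $\sum_{i\in W}w_i\ln v_i$ over the compact set $\mP$. The objective is finite at $\vec{b}/n$, so $\vec{v}$ is positive on $W$. Its derivative at $\vec{v}$ towards any $\vec{z}\in\mP$ is $\sum_{i\in W}w_i(z_i-v_i)/v_i$, and this is at most $0$. Finding a fair point requires no query to $f$. We allow the factor $e^\eps$ for the sake of Section~\ref{sec:packing}.

\section{Maximization with a down-closed convex constraint}
\label{sec:main}

This section proves Theorem~\ref{thm:main} by analyzing Algorithm~\ref{alg:main}.

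\begin{algorithm}[ht]
\caption{Monotone and non-monotone maximization over $\mP$.}
\label{alg:main}
\begin{algorithmic}[1]
\State $L\gets\lceil\ln n\rceil$, \quad $T\gets\lceil(L+2)/\eps\rceil$, \quad $N\gets\lfloor eT\rfloor$
\State $\vec{x}^{(T)}\gets\vec{0}$, \quad $\vec{y}^{(T)}\gets\vec{0}$, \quad $\vec{u}^{(T+1)}\gets\vec{b}/n$
\For{$t\gets T+1$ to $N$}
  \State $\vec{d}\gets\frac1t(\vec{1}-\vec{y}^{(t-1)})\circ\vec{u}^{(t)}$
  \State $\vec{y}^{(t)}\gets\vec{y}^{(t-1)}+\vec{d}$
  \State $\vec{g}^{(t)}\gets(\vec{1}-\vec{y}^{(t)})\circ(\nabla f(\vec{y}^{(t)})\vee\vec{0})$
  \State $\vec{u}^{(t+1)}\gets$ a fair point for $\vec{g}^{(t)}\circ\vec{u}^{(t)}$ \label{line:fair}
  \State $\vec{x}'\gets\vec{x}^{(t-1)}+\vec{d}\circ\vec{1}_S$, where $S=\{i\colon g^{(t)}_i>0\}$ \label{line:keep}
  \State $\vec{x}^{(t)}\gets\vec{x}'$ if $f(\vec{x}')>f(\vec{y}^{(t)})$, and $\vec{x}^{(t)}\gets\vec{y}^{(t)}$ otherwise \label{line:best}
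\EndFor
\State \Return $\vec{x}^{(N)}$
\end{algorithmic}
\end{algorithm}

{\bf High level overview of the approach.}
The points $\vec{y}^{(t)}$ follow measured continuous Greedy with fair directions and step size $1/t$. A step may overshoot in some coordinates and end where the derivative is negative. The solution $\vec{x}^{(t)}$ therefore takes only the part of the step that is known to be profitable, and it jumps to $\vec{y}^{(t)}$ if that is at least as good. For monotone $f$ we always have $\vec{x}^{(t)}=\vec{y}^{(t)}$, so lines~\ref{line:keep} and~\ref{line:best} play no role.

\medskip
{\bf Analysis of the approximation guarantee.}
We first record the invariants of the algorithm.

\begin{lemma}
\label{lem:invariants}
In every iteration $t$:
\begin{itemize}
\item[(a)] $\vec{y}^{(t-1)}\le\vec{y}^{(t)}\le(1-T/t)\vec{1}$ and $\vec{y}^{(t)}\in\mP$.
\item[(b)] Both $\vec{x}'$ and $\vec{x}^{(t)}$ lie between $\vec{0}$ and $\vec{y}^{(t)}$. In particular, $\vec{x}^{(t)}\in\mP$.
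\item[(c)] $\vec{g}^{(t)}\ge\vec{0}$, and $\vec{g}^{(t)}\ge\vec{g}^{(t+1)}$ if $t<N$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $1-y_i^{(t)}=\prod_{s=T+1}^t(1-u_i^{(s)}/s)$, which is non-increasing in $t$ and at least $\prod_{s=T+1}^t(1-1/s)=T/t$. Moreover, $\vec{y}^{(t)}\le\sum_{s=T+1}^t\vec{u}^{(s)}/s$, and the coefficients $1/s$ add up to at most $\ln(N/T)\le1$. Since $\mP$ is convex and down-closed, this gives (a). Part (b) follows by induction from $\vec{d}\ge\vec{0}$. For (c), both factors in the definition of $\vec{g}^{(t)}$ are non-negative and non-increasing in $t$.
\end{proof}

Next come the two usual inequalities of continuous Greedy. Set $\beta_t=1$ if $f$ is monotone, and $\beta_t=T/t$ otherwise.

\begin{lemma}
\label{lem:step}
In every iteration $t$:
\begin{itemize}
\item[(a)] $t\,\big(f(\vec{x}^{(t)})-f(\vec{x}^{(t-1)})\big)\ge\ip{\vec{g}^{(t)}}{\vec{u}^{(t)}}$.
\item[(b)] $\ip{\vec{g}^{(t)}}{\OPT}+f(\vec{x}^{(t)})\ge\beta_t f(\OPT)$.
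\end{itemize}
\end{lemma}
\begin{proof}
By line~\ref{line:best}, $f(\vec{x}^{(t)})$ is at least $f(\vec{x}')$ and at least $f(\vec{y}^{(t)})$. For (a), we have
\[
f(\vec{x}')-f(\vec{x}^{(t-1)})
\overset{\text{(i)}}{\ge}\ip{\nabla f(\vec{x}')}{\vec{d}\circ\vec{1}_S}
\overset{\text{(ii)}}{\ge}\ip{\nabla f(\vec{y}^{(t)})}{\vec{d}\circ\vec{1}_S}
\overset{\text{(iii)}}{\ge}\frac1t\ip{\vec{g}^{(t)}}{\vec{u}^{(t)}}.
\]
Here (i) is \eqref{eq:concave} and (ii) uses $\vec{x}'\le\vec{y}^{(t)}$. Step (iii) holds because $\nabla f(\vec{y}^{(t)})$ is positive on $S$, the vector $\vec{g}^{(t)}$ vanishes outside $S$, and $\vec{y}^{(t-1)}\le\vec{y}^{(t)}$.

For (b), write $\vec{y}=\vec{y}^{(t)}$. We have
\[
\ip{\vec{g}^{(t)}}{\OPT}+f(\vec{y})
\ge\ip{\nabla f(\vec{y})}{(\vec{1}-\vec{y})\circ\OPT}+f(\vec{y})
\overset{\text{(iv)}}{\ge}f(\vec{y}+(\vec{1}-\vec{y})\circ\OPT)
\overset{\text{(v)}}{\ge}\beta_tf(\OPT).
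\]
Step (iv) is again \eqref{eq:concave}. For monotone $f$, step (v) holds because $\vec{y}+(\vec{1}-\vec{y})\circ\OPT\ge\OPT$. Otherwise it follows from Lemmas~\ref{lem:join} and~\ref{lem:invariants}(a).
\end{proof}

The main lemma connects the two inner products in Lemma~\ref{lem:step}. All it uses about the vectors $\vec{g}^{(t)}$ is that they are non-negative and non-increasing.

\begin{lemma}
\label{lem:delay}
For every $\vec{z}\in\mP$,
\[
e^{\eps}\sum_{t=T+1}^{N}\ip{\vec{g}^{(t)}}{\vec{u}^{(t)}}\;\ge\sum_{t=T+L+1}^{N}\ip{\vec{g}^{(t)}}{\vec{z}}.
\]
\end{lemma}
\begin{proof}
For each coordinate $i$, the iterations with $g_i^{(t)}>0$ form an initial segment. In these iterations $u_i^{(t)}$ and $u_i^{(t+1)}$ are positive by induction, because $u_i^{(T+1)}>0$ and a fair point is positive wherever its weight is. Let $\rho_i^{(t)}=u_i^{(t)}/u_i^{(t+1)}$ in these iterations, and $\rho_i^{(t)}=1$ afterwards. The fairness condition~\eqref{eq:fair} for $\vec{u}^{(t+1)}$ reads
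\begin{equation}
\label{eq:ratio}
e^{\eps}\ip{\vec{g}^{(t)}}{\vec{u}^{(t)}}\ge\sum_{i=1}^n z_i\,g_i^{(t)}\rho_i^{(t)}.
\end{equation}

Fix $i$, and let $T<k\le N$. The product $\prod_{t=T+1}^k\rho_i^{(t)}$ telescopes. It is at least $1/n$, since $u_i^{(T+1)}=b_i/n$ and every $u_i^{(t)}$ is at most $b_i$. From $\rho\ge1+\ln\rho$ and $\rho>0$ we get
\[
\sum_{t=T+1}^{k}\rho_i^{(t)}\ge\max\{k-T-L,\,0\}.
\]
The right side is the number of $t$ with $T+L<t\le k$. Multiply this inequality by $g_i^{(k)}-g_i^{(k+1)}\ge0$, where $g_i^{(N+1)}=0$, and sum over $k$. Since $\sum_{k=t}^N(g_i^{(k)}-g_i^{(k+1)})=g_i^{(t)}$, the result is
\[
\sum_{t=T+1}^{N}g_i^{(t)}\rho_i^{(t)}\ge\sum_{t=T+L+1}^{N}g_i^{(t)}.
\]
To finish, sum \eqref{eq:ratio} over $t$ and apply this bound to each coordinate.
\end{proof}

\begin{lemma}
\label{lem:approx}
Let $c=1-1/e$ if $f$ is monotone, and $c=1/e$ otherwise. Then $f(\vec{x}^{(N)})\ge(c-\eps)f(\OPT)$.
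\end{lemma}
\begin{proof}
We have
\begin{align*}
(N+1)f(\vec{x}^{(N)})
&\overset{\text{(i)}}{\ge}\sum_{t=T+1}^{N}\Big((t+1)f(\vec{x}^{(t)})-t f(\vec{x}^{(t-1)})\Big)
\overset{\text{(ii)}}{\ge}\sum_{t=T+1}^{N}\Big(\ip{\vec{g}^{(t)}}{\vec{u}^{(t)}}+f(\vec{x}^{(t)})\Big)\\
&\overset{\text{(iii)}}{\ge}e^{-\eps}\sum_{t=T+L+1}^{N}\Big(\ip{\vec{g}^{(t)}}{\OPT}+f(\vec{x}^{(t)})\Big)
\overset{\text{(iv)}}{\ge}e^{-\eps}f(\OPT)\sum_{t=T+L+1}^{N}\beta_t.
\end{align*}
In (i) the sum telescopes and $f(\vec{0})\ge0$. Steps (ii) and (iv) are the two parts of Lemma~\ref{lem:step}. Step (iii) uses Lemma~\ref{lem:delay} and $f\ge0$.

It remains to estimate $B=\frac{1}{N+1}\sum_{t=T+L+1}^N\beta_t$, using $eT\le N+1\le e(T+1)$ and $L+2\le\eps T$. If $f$ is monotone, then
\[ B=1-\frac{T+L+1}{N+1}\ge1-\frac{1+\eps}{e}. \]
Otherwise, $\sum_{t=T+L+1}^N\frac1t\ge\ln\frac{eT}{T+L+1}\ge1-\frac{L+1}{T}$, and so
\[ B\ge\frac{T-L-1}{e(T+1)}\ge\frac{1-\eps}{e}. \]
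In both cases $e^{-\eps}B\ge(1-\eps)(c-\eps/e)\ge c-\eps$, because $c+1/e\le1$.
\end{proof}

{\bf Analysis of the number of iterations.}
The loop runs $N-T=O(\log n/\eps)$ times, and each iteration evaluates $\nabla f$ once and $f$ twice. Together with Lemmas~\ref{lem:invariants}(b) and~\ref{lem:approx}, this proves Theorem~\ref{thm:main}.

\section{Fair points for a matroid constraint}
\label{sec:matroid}

Let $\mP=\{\vec{x}\ge\vec{0}\colon\vec{x}(S)\le r(S)\ \ \forall S\subseteq[n]\}$, where $r$ is the rank function of a matroid, or of any polymatroid contained in $[0,1]^n$. Here $b_i=r(\{i\})$, so for Theorem~\ref{thm:matroid} we only have to implement line~\ref{line:fair}. We use Fujishige's procedure for the lexicographically optimal base~\cite{Fuj80}, and we check directly that its output is fair.

A set $S$ is \emph{tight} for $\vec{v}\in\mP$ if $\vec{v}(S)=r(S)$. By submodularity, a union of tight sets is tight. Two standard tasks can be solved in strongly polynomial time from an oracle for $r$. One is to find the largest $\lambda$ with $\vec{v}+\lambda\vec{a}\in\mP$, for given $\vec{v}\in\mP$ and non-zero $\vec{a}\ge\vec{0}$~\cite{Nag07}. The other is to find the largest tight subset of a given set, which is a submodular minimization problem~\cite[Chapter~45]{Sch03}.

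\begin{lemma}
For every $\vec{w}\in\R^n_+$, a fair point can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $W$ be the support of $\vec{w}$. Start with $\vec{v}=\vec{0}$ and $F=\emptyset$. While $F\ne W$, move $\vec{v}$ in the direction $\vec{w}\circ\vec{1}_{W\setminus F}$ as far as $\mP$ allows, and then let $F$ be the largest tight subset of $W$. The move is stopped by a tight set that meets $W\setminus F$. The intersection of this set with $W$ is also tight, because $r$ is monotone and $\vec{v}$ vanishes outside $W$. Hence $F$ grows with every move, and there are at most $n$ moves.

We obtain a chain $\emptyset=F_0\subset F_1\subset\dots\subset F_k=W$ of sets that are tight for the final $\vec{v}$. The first move has positive length because $\vec{b}/n\in\mP$, so $\vec{v}$ is positive on $W$. The ratio $w_i/v_i$ has a common value $p_j$ on $F_j\setminus F_{j-1}$, and $p_1\ge\dots\ge p_k\ge p_{k+1}:=0$. For every $\vec{z}\in\mP$ we have $\vec{z}(F_j)\le r(F_j)=\vec{v}(F_j)$, and therefore
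\[
\sum_{i\in W}w_i\frac{z_i}{v_i}=\sum_{j=1}^k(p_j-p_{j+1})\,\vec{z}(F_j)\le\sum_{j=1}^k(p_j-p_{j+1})\,\vec{v}(F_j)=\sum_{i\in W}w_i.\qedhere
\]
\end{proof}

\section{Fair points for packing constraints}
\label{sec:packing}

Now let $\mP=\{\vec{x}\in[0,1]^n\colon\A\vec{x}\le\vec{1}\}$, so that $b_i=1/\max\{1,\max_jA_{ji}\}$. We fix weights $\vec{w}$ with support $W$, and we compute a fair point in $O(\log m/\eps)$ parallel rounds.

\medskip
{\bf High level overview of the approach.}
We merge the $m$ constraints into one using a vector of prices, solve the merged problem exactly, and multiply each price by the load on its constraint. Without the upper bounds $\vec{x}\le\vec{1}$, this is Cover's iteration~\cite{Cov84} applied to the dual problem. Its objective error after $K$ steps is known to be $O(\log m/K)$; see~\cite{Zha21}. We prove the guarantee that we need from scratch.

We begin with one constraint. For $\vec{a}\in\R^n_+$, let $\mQ(\vec{a})=\{\vec{z}\in[0,1]^n\colon\ip{\vec{a}}{\vec{z}}\le1\}$. Define a point $\vec{v}=\textsc{Single}(\vec{a})$ of $\mQ(\vec{a})$ with support $W$ as follows. If $\vec{a}(W)\le1$, take $\vec{v}=\vec{1}_W$. Otherwise take $v_i=\min\{1,\theta w_i/a_i\}$ for $i\in W$, read as $1$ when $a_i=0$, where $\theta>0$ is chosen so that $\ip{\vec{a}}{\vec{v}}=1$. One finds $\theta$ by sorting the ratios $a_i/w_i$ and taking prefix sums.

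\begin{lemma}
\label{lem:single}
The point $\vec{v}=\textup{\textsc{Single}}(\vec{a})$ satisfies $\sum_{i\in W}w_iz_i/v_i\le\sum_{i\in W}w_i$ for all $\vec{z}\in\mQ(\vec{a})$.
\end{lemma}
\begin{proof}
This is clear if $\vec{v}=\vec{1}_W$. Otherwise, consider $i\in W$. If $v_i<1$, then $w_i/v_i=a_i/\theta$. If $v_i=1$, then $w_i/v_i\ge a_i/\theta$ and $z_i-v_i\le0$. Hence $\sum_{i\in W}\frac{w_i}{v_i}(z_i-v_i)\le\frac1\theta\sum_{i\in W}a_i(z_i-v_i)\le0$.
\end{proof}

\begin{algorithm}[ht]
\caption{A fair point for $\vec{w}$ under packing constraints.}
\label{alg:packing}
\begin{algorithmic}[1]
\State $K\gets\lfloor(\ln m)/\eps\rfloor+1$, \quad $\vec{p}^{\,(1)}\gets\frac1m\vec{1}\in\R^m$
\For{$k\gets1$ to $K$}
  \State $\vec{v}^{(k)}\gets\textsc{Single}(\A^\top\vec{p}^{\,(k)})$
  \State $\vec{p}^{\,(k+1)}\gets\vec{p}^{\,(k)}\circ(\A\vec{v}^{(k)})$
\EndFor
\State $h_i\gets K\big/\sum_{k=1}^K(1/v_i^{(k)})$ for $i\in W$, and $h_i\gets0$ for $i\notin W$
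\State \Return $e^{-\eps}\vec{h}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
Algorithm~\ref{alg:packing} returns a fair point for $\vec{w}$.
\end{lemma}
\begin{proof}
The prices are non-negative. They sum to at most $1$ at all times, because $\|\vec{p}^{\,(k+1)}\|_1=\ip{\A^\top\vec{p}^{\,(k)}}{\vec{v}^{(k)}}\le1$. Thus $\mP\subseteq\mQ(\A^\top\vec{p}^{\,(k)})$ for every $k$. Averaging Lemma~\ref{lem:single} over $k$ gives $\sum_{i\in W}w_iz_i/h_i\le\sum_{i\in W}w_i$ for all $\vec{z}\in\mP$, so the output satisfies~\eqref{eq:fair}.

It remains to check that the output lies in $\mP$. We have $\vec{h}\le\vec{1}$, and for every row $j$,
\[
(\A\vec{h})_j
\overset{\text{(i)}}{\le}\sum_{i=1}^nA_{ji}\prod_{k=1}^K\big(v_i^{(k)}\big)^{1/K}
\overset{\text{(ii)}}{\le}\prod_{k=1}^K\big(\A\vec{v}^{(k)}\big)_j^{1/K}
=\big(m\,p_j^{(K+1)}\big)^{1/K}\le m^{1/K}\le e^{\eps}.
\]
Step (i) bounds the harmonic mean by the geometric mean, and (ii) is H\"older's inequality.
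\end{proof}

{\bf Analysis of the number of iterations.}
Algorithm~\ref{alg:main} calls Algorithm~\ref{alg:packing} $O(\log n/\eps)$ times. Each call has $O(\log m/\eps)$ iterations, and each of these uses two matrix-vector products and one call to \textsc{Single}. This proves Theorem~\ref{thm:packing}.

\end{document}
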